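# How Much Convexity Wolfe Vector Duality Requires

Claude

*Autonomous unpublished manuscript*

We characterize the differentiable objectives $(f_1,\dots,f_p)$ on $\mathbb R^n$ for which Wolfe vector weak duality, with positive weights, holds under every convex constraint. For $p=2$ both objectives must be convex. For $p\ge3$ none need be, and for $C^2$ objectives we find how far convexity can fail. The Hessians have at most $p-2$ negative eigenvalues, their extreme eigenvalues obey an angle-sum inequality, and the negative curvature of a smooth efficient frontier is bounded by an explicit multiple of its positive curvature. Quartic examples show that all three bounds are sharp. We also construct three smooth objectives for which Wolfe duality holds although every Lagrangian formed with affine constraints is unbounded below.

## 1. Introduction and Preliminaries

This paper determines how far the convexity of the objectives can be relaxed in the theorems of Egudo [6] that connect the program

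$$\text{(VOP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g(x)\le0$$

with its dual of Wolfe type [14, 15],

$$\text{(WVD)}\qquad \text{Maximize } f(u)+y^\top g(u)\,e\quad\text{subject to } \nabla f_\tau(u)+\nabla y^\top g(u)=0,\quad y\ge0,\quad \tau\in\Lambda .$$

Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, $p\ge2$, and $e=(1,\dots,1)$. We write $\Lambda=\{\tau\ge0:\sum_i\tau_i=1\}$ and $f_\tau=\sum_i\tau_if_i$. The Lagrangian is $f_\tau+y^\top g$. Vector inequalities are componentwise.

**Definition 1.** A feasible point $x^0$ is *efficient* for (VOP) if no feasible $x$ has $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$. For (WVD) the inequality is reversed. *Weak duality holds at* a dual feasible point $(u,\tau,y)$ if no $x$ feasible for (VOP) satisfies

$$f(x)\le f(u)+y^\top g(u)e,\qquad f(x)\ne f(u)+y^\top g(u)e. \tag{1}$$

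Weir [14] treated this dual for convex functions, and Egudo and Hanson [7] treated invex functions. Egudo [6] allowed $\rho$-convex functions, that is, functions $h$ with $h-\rho\|\cdot\|^2$ convex, under a sign condition on a weighted sum of the moduli. Preda [13] extended this to $(F,\rho)$-convexity. These hypotheses work by making the Lagrangian at $u$ no larger than at any feasible point. Sufficient conditions for pseudoinvex data appear in [10].

For one objective, necessary conditions are known as well. Martin [11] characterized weak duality for a given program, and Craven [3] tied invexity to the equivalence of the Wolfe and Lagrangian duals. Closest to our question is Crouzeix's theorem [4, 8] that a function is convex if all its linear perturbations are quasiconvex. Its vector version [9] uses arbitrary linear maps as perturbations. In (WVD), however, the *same* function is added to every objective. This leads to a larger class.

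**Definition 2.** The map $f$ is *W-convex* if, for all $x,u\in\mathbb R^n$,

$$\max_i\,[f_i(x)-f_i(u)]\ \ge\ \max_i\,\nabla f_i(u)^\top(x-u). \tag{2}$$

It is *strictly W-convex* if the inequality is strict whenever $x\ne u$.

Convex objectives satisfy (2). In general, (2) says that each map $F(x)=f(x)+(c^\top x)e$ is vector pseudoconvex, in the sense that $F(x)<F(u)$ implies $F'(u)(x-u)<0$ (cf. [2]).

Section 2 shows that (2) is equivalent to weak duality at positive weights under every convex constraint. Strict W-convexity gives the full weak and strong duality conclusions of [6], zero weights included. All our bounds are proved for W-convex maps, and all our examples are strictly W-convex. The bounds are therefore sharp whether or not zero weights are admitted. They concern objectives that work with every convex constraint; a single program may satisfy duality for other reasons.

The main results are the sharp bounds of Theorems 4, 5 and 7, the threshold between four and five objectives in Theorem 6, and the example of Theorem 8. To our knowledge they are new. The bounds rest on the following lemma, whose monotonicity property is of the relaxed one-sided Lipschitz type used for differential inclusions [5].

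**Lemma 1.** *Let $f$ be W-convex and put $\phi_i(t)=f_i(u+td)$. Then $M^+(t)=\max_i\phi_i'(t)$ and $M^-(t)=\min_i\phi_i'(t)$ are nondecreasing. Consequently*

$$\min_i\,[f_i(x)-f_i(u)]\ \ge\ \min_i\,\nabla f_i(u)^\top(x-u). \tag{3}$$

*Proof.* Fix $s<t$. For $r<t$ let $q(r)=\max_i(\phi_i(t)-\phi_i(r))/(t-r)$. By (2), $q(r)\ge M^+(r)$. The set

$$E=\{r\in[s,t):q(r)\ge M^+(s)\}$$

thus contains $s$, and it is closed in $[s,t)$. If $r\in E$, the mean value theorem gives $r'\in(r,t)$ with $M^+(r')\ge q(r)$, so $r'\in E$. Hence $\sup E=t$. Letting $r\uparrow t$ within $E$ gives $M^+(t)\ge M^+(s)$.

Replacing $d$ by $-d$ gives the claim for $M^-$. Finally, with $d=x-u$, each $f_i(x)-f_i(u)$ equals $\phi_i'(r)\ge M^-(0)$ for some $r\in(0,1)$. ∎

## 2. Wolfe Vector Duality

We first identify the exact hypothesis on the objectives.

**Theorem 1** (Weak Duality). *The following are equivalent.*

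(a) *$f$ is W-convex.*

(b) *For every convex $g$, weak duality holds at every dual feasible point with $\tau>0$.*

(c) *The same holds for every affine $g:\mathbb R^n\to\mathbb R$.*

*If $f$ is strictly W-convex and $g$ is convex, weak duality holds at every dual feasible point.*

*Proof.* Write $\Delta=f(x)-f(u)$ and $\ell_i=\nabla f_i(u)^\top(x-u)$. Let $g$ be convex, $x$ feasible, and $(u,\tau,y)$ dual feasible. Put $c=y^\top g(u)$. Then

$$0\ge y^\top g(x)\ge c+\nabla y^\top g(u)^\top(x-u)=c-\tau^\top\ell. \tag{4}$$

Assume (a) and $\Delta\le ce$. By (2) and (4),

$$\max_i\ell_i\le\max_i\Delta_i\le c\le\tau^\top\ell\le\max_i\ell_i. \tag{5}$$

If $\tau>0$, this forces $\ell=ce$. Then (3) gives $\Delta\ge ce$, so (1) fails. This proves (b). If $f$ is strictly W-convex, (5) forces $x=u$ and $c=0$ for any $\tau\in\Lambda$, and (1) fails again.

Clearly (b) implies (c). Suppose (a) fails, so that $\max_i\Delta_i<\max_i\ell_i$ for some $x,u$. Choose $\tau>0$ in $\Lambda$ with $\tau^\top\ell>\max_i\Delta_i$, and set $g(z)=\nabla f_\tau(u)^\top(x-z)$. Then $x$ is feasible, $(u,\tau,1)$ is dual feasible, and $g(u)=\tau^\top\ell$. So (1) holds, and (c) fails. ∎

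The passage from weak to strong duality follows [6].

**Corollary 1.** *Let $f$ be strictly W-convex and $g$ convex. If $u$ is feasible, $(u,\tau,y)$ is dual feasible and $y^\top g(u)=0$, then both points are efficient.*

*Proof.* Both have objective value $f(u)$. An improvement in either program would give an instance of (1). ∎

**Theorem 2** (Strong Duality). *Let $f$ be strictly W-convex, $g$ convex, and $x^0$ efficient for (VOP). Suppose that, for some $k$, a constraint qualification holds at $x^0$ for the program*

$$\text{Minimize } f_k(x)\quad\text{subject to } f_j(x)\le f_j(x^0)\ \ (j\ne k),\quad g(x)\le0.$$

*Then (WVD) has an efficient solution $(x^0,\tau,y)$ with $y^\top g(x^0)=0$.*

*Proof.* By efficiency, $x^0$ solves the displayed program. Divide its Kuhn–Tucker conditions by the sum of the coefficients of $\nabla f_1,\dots,\nabla f_p$. This gives a dual feasible point with $y^\top g(x^0)=0$, and Corollary 1 applies. ∎

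In two cases nothing beyond convexity is possible.

**Theorem 3.** *Let $f$ be W-convex. If $p=2$, or if all $f_i$ are polynomials of degree at most three, then every $f_i$ is convex.*

*Proof.* Use the notation of Lemma 1. Let $p=2$ and $s<t$. If $\phi_1'(r)=\phi_2'(r)$ for some $r\in[s,t]$, then

$$\phi_i'(s)\le M^+(r)=M^-(r)\le\phi_i'(t).$$

Otherwise $\phi_1'-\phi_2'$ has constant sign on $[s,t]$, by Darboux's theorem. Each $\phi_i'$ then coincides there with $M^+$ or with $M^-$, and again $\phi_i'(s)\le\phi_i'(t)$.

For any $p$, we have $\phi_i'(t)\le M^+(0)$ for $t\le0$ and $\phi_i'(t)\ge M^-(0)$ for $t\ge0$. A polynomial of degree at most two with these bounds is affine and nondecreasing. ∎

## 3. Duality and Weak Convexity

We now measure the nonconvexity that three or more objectives permit. For vectors $a_1,\dots,a_p\in\mathbb R^n$, define

$$K_i=\{d: a_i^\top d\ge a_j^\top d\ \text{ for all } j\}.$$

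These closed convex cones cover $\mathbb R^n$. The next two lemmas give a second-order necessary condition and show that its strict form can always be realized.

**Lemma 2.** *Let $f$ be W-convex and $C^2$. Put $a_i=\nabla f_i(u)$ and $Q_i(d)=\frac12d^\top\nabla^2f_i(u)d$. Then $Q_i\ge0$ on $K_i\cup(-K_i)$. In particular, if the numbers $a_j^\top d$ take at most two values, then $Q_i(d)\ge0$ for every $i$.*

*Proof.* For $d\in K_i$ and $t<0$, Lemma 1 gives $\phi_i'(t)\le M^+(0)=\phi_i'(0)$. Hence $\phi_i''(0)\ge0$. Also $Q_i(-d)=Q_i(d)$. In the two-valued case, each $a_i^\top d$ is either the largest or the smallest value. ∎

**Lemma 3.** *Let $a_1,\dots,a_p\in\mathbb R^n$, and let each $Q_i$ be a quadratic form that is positive on $K_i\setminus\{0\}$. For all large $\kappa$, the map with components*

$$f_i(x)=a_i^\top x+Q_i(x)+\kappa\|x\|^4 \tag{6}$$

*is strictly W-convex on $\mathbb R^n$.*

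*Proof.* The indices that maximize $\nabla f_i(u)^\top d$ do not depend on $\kappa$. There is $r>0$ such that every maximizing index has $Q_i(d)>0$ when $\|u\|\le r$ and $d\ne0$. Otherwise, letting $u\to0$ along a subsequence, we would obtain a unit vector $d\in K_i$ with $Q_i(d)\le0$.

Choose $\kappa$ so that $2\kappa r^2>|Q_i(d)|$ for all $i$ and all unit $d$. Let $d=x-u\ne0$, and let $i$ be a maximizing index. Expansion gives

$$f_i(x)-f_i(u)-\nabla f_i(u)^\top d=Q_i(d)+2\kappa\|u\|^2\|d\|^2+\kappa(\|x\|^2-\|u\|^2)^2 .$$

This is positive both when $\|u\|\le r$ and when $\|u\|>r$. ∎

By Theorem 3, four is the least degree in which nonconvex polynomial examples can occur.

**Theorem 4.** *If $f$ is W-convex and $C^2$, then $\nabla^2f_\tau(u)$ has at most $p-2$ negative eigenvalues for all $u$ and all $\tau\in\Lambda$. There is a strictly W-convex quartic map on $\mathbb R^{p-1}$ for which every $\nabla^2f_i(0)$ has exactly $p-2$.*

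*Proof.* The subspace $\{d:a_2^\top d=\dots=a_p^\top d\}$ has codimension at most $p-2$. By Lemma 2, all $Q_i$ are nonnegative on it. This proves the bound.

For the example, let the $a_i$ be the vertices of a simplex in $\mathbb R^{p-1}$ with $0$ in its interior. There is $c>0$ with $a_i^\top d\ge c\|d\|$ on $K_i$ for every $i$. The form $Q_i(d)=(a_i^\top d)^2-\frac12c^2\|d\|^2$ is positive on $K_i\setminus\{0\}$ and negative definite on $a_i^\perp$. Apply Lemma 3. ∎

Next we bound the size of the negative eigenvalues. Let $\rho_i$ and $L_i$ be the minimum and maximum of $Q_i$ on the unit sphere. Thus $\rho_i$ is the pointwise modulus of $\rho$-convexity of $f_i$ at $u$. Define

$$\alpha_i=\begin{cases}0,&\rho_i\ge0,\\ \arctan\sqrt{|\rho_i|/L_i},&\rho_i<0<L_i,\\ \pi/2,&\rho_i<0,\ L_i\le0.\end{cases}$$

**Theorem 5.** *If $f$ is W-convex and $C^2$, then at every point*

$$\alpha_1+\dots+\alpha_p\le(p-2)\frac\pi2. \tag{7}$$

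*Conversely, any numbers $\rho_i<0<L_i$ that satisfy (7) strictly occur at the origin for a strictly W-convex quartic map on $\mathbb R^2$ whose $i$th component is $\rho_i$-convex.*

*Remark 1.* With affine constraints, Theorem 2 of [6] needs $\sum_i\tau_i\rho_i\ge0$. Theorem 5 shows that for $p\ge3$ any negative moduli can occur together, and it gives the positive curvature that must accompany them. In particular, at each point some objective satisfies

$$\rho_i\ge-\cot^2(\pi/p)\max(L_i,0),$$

and the constant cannot be reduced. The volume argument below is that of Bezdek and Schneider [1] for convex coverings of a sphere.

*Proof.* If all $a_i$ coincide, Lemma 2 gives $\alpha_i=0$ for all $i$. Assume they do not. Put $w_i=\pi/2-\alpha_i$, and let $\mu$ be the standard Gaussian measure. Since the $K_i$ cover $\mathbb R^n$, it suffices to prove

$$\mu(K_i)\le w_i/\pi. \tag{8}$$

Each $K_i$ lies in a half-space, which gives (8) when $\rho_i\ge0$. If $\rho_i<0$ and $L_i\le0$, then $K_i$ lies in the kernel of $Q_i$ and has measure zero.

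Let $\rho_i<0<L_i$, and let $b$ be a unit eigenvector for $\rho_i$. For $d\in K_i$,

$$0\le Q_i(d)\le L_i\|d\|^2-(L_i+|\rho_i|)(b^\top d)^2,$$

so $|b^\top d|\le\|d\|\sin w_i$. Write $\pm b=k_\pm+z_\pm$, where $k_\pm$ is the point of $K_i$ nearest to $\pm b$. Then $z_\pm\perp k_\pm$, and $z_\pm^\top d\le0$ on $K_i$. Moreover

$$\|k_\pm\|^2=\pm b^\top k_\pm\le\|k_\pm\|\sin w_i.$$

Hence $z_\pm$ is nonzero and makes an angle at most $w_i$ with $\pm b$. The angle between $z_+$ and $z_-$ is therefore at least $\pi-2w_i$. So $K_i$ lies in a wedge of opening at most $2w_i$, which proves (8).

For the converse we have $\sum_iw_i>\pi$. Choose $0<v_i<w_i$ with $\sum_iv_i=\pi$. Divide the plane into consecutive sectors of openings $2v_i$, with unit bisectors $c_i$. The points $a_i=c_i/\cos v_i$ are the vertices of a polygon circumscribed about the unit circle, and $K_i$ is the $i$th sector. Let $b_i$ be a unit vector perpendicular to $c_i$, and set

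$$Q_i(d)=L_i(c_i^\top d)^2+\rho_i(b_i^\top d)^2.$$

This form is positive on $K_i\setminus\{0\}$, because $\tan^2v_i<L_i/|\rho_i|$. Lemma 3 now applies. The resulting $f_i$ is $\rho_i$-convex since $\|x\|^4$ is convex. ∎

Even when no objective is convex at a point, a weighted sum might be. This is guaranteed for up to four objectives and no more.

**Theorem 6.** (a) *If $p\le4$ and $f$ is W-convex and $C^2$, then for each $u$ there is $\tau\in\Lambda$ with $\nabla^2f_\tau(u)$ positive semidefinite.*

(b) *Let $p\ge5$ and $k=\lfloor p/5\rfloor$. There is a strictly W-convex quartic map on $\mathbb R^{2k}$ such that, on a neighbourhood of $0$, every $\nabla^2f_\tau$ with $\tau\in\Lambda$ has at least $k$ negative eigenvalues.*

*Proof.* (a) Repeating objectives, we may take $p=4$. Suppose the convex hull of the Hessians misses the positive semidefinite cone. By separation there is an $n\times n$ matrix $B$ with $\operatorname{tr}(B^\top\nabla^2f_i(u)B)<0$ for all $i$. Replace $a_i$ by $B^\top a_i$ and $Q_i(d)$ by $Q_i(Bd)$. We still have $Q_i\ge0$ on $K_i$, and now every $Q_i$ has negative trace.

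We use a classical fact about tetrahedra. The twelve face angles total $4\pi$, so the three at some vertex total at most $\pi$. Each of these is at most the sum of the other two, so none is obtuse. By approximation, in a larger space if necessary, any four points have an index $i$ with

$$(a_i-a_j)^\top(a_i-a_l)\ge0\quad\text{for all } j,l.$$

We claim that $K_i$ contains an orthonormal basis (cf. [12]). This is clear if all the differences vanish. Otherwise normalize the nonzero vectors $a_i-a_j$ and list them, with repetition if needed, as $b_1,b_2,b_3$. Order them so that $b_2^\top b_3$ is the largest of the three mutual products. Then $b_2^\top b_3\ge(b_1^\top b_2)(b_1^\top b_3)$. The Gram–Schmidt process therefore gives orthonormal vectors with respect to which every $b_j$ has nonnegative coordinates. Any completion to an orthonormal basis lies in $K_i$. Summing $Q_i$ over this basis gives a nonnegative trace, a contradiction.

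(b) It suffices to take $p=5k$. Write $d=(d^1,\dots,d^k)$ with $d^s\in\mathbb R^2$. Let $c_1,\dots,c_5$ be the vertices of a regular pentagon on the unit circle. Define

$$a_{sj}^\top d=c_j^\top d^s,\qquad Q_{sj}(d)=2(c_j^\top d^s)^2-\|d^s\|^2-\varepsilon\|d\|^2 .$$

On $K_{sj}$ we have $c_j^\top d^s\ge\cos(\pi/5)\|d^r\|$ for every $r$. Hence, on that cone,

$$Q_{sj}(d)\ge\cos(2\pi/5)\|d^s\|^2-\varepsilon\|d\|^2\ge\Big(\frac{\cos(2\pi/5)\cos^2(\pi/5)}k-\varepsilon\Big)\|d\|^2 .$$

Lemma 3 applies for small $\varepsilon>0$. Every convex combination of the $Q_{sj}$ consists of $k$ traceless $2\times2$ blocks, minus $\varepsilon\|d\|^2$. It thus has at least $k$ eigenvalues not exceeding $-\varepsilon$. The Hessian of the quartic term tends to zero as $u\to0$, which completes the proof. ∎

*Remark 2.* In (b), with affine constraints, no point near $0$ is even a local minimizer of any Lagrangian. We do not claim that the count $\lfloor p/5\rfloor$ is the largest possible.

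## 4. Duality and the Efficient Frontier

Here we bound nonconvexity in the objective space. Let $f$ be $C^2$ and $g$ convex. A *smooth sheet* at $u$ is a $C^2$ map $w\mapsto x(w)$, from a neighbourhood of $0\in\mathbb R^{p-1}$ into the efficient set, such that $x(0)=u$ and $\Phi=f\circ x$ has rank $p-1$ at $0$.

Suppose also that $(u,\tau,y)$ is dual feasible with $\tau>0$ and $y^\top g(u)=0$. By (4),

$$\nabla f_\tau(u)^\top(x(w)-u)\ge0, \tag{9}$$

with equality at $w=0$. So the tangent space of the frontier piece $\Phi$ is $V=\{\xi:\tau^\top\xi=0\}$. Up to a positive factor, its second fundamental form is

$$S(\Phi'(0)w)=\tfrac12\,w^\top\nabla^2(\tau^\top\Phi)(0)\,w .$$

Give $V$ the inner product $\langle\xi,\eta\rangle=\sum_i\tau_i\xi_i\eta_i$, with norm $|\cdot|$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $S$ on $|\xi|=1$. For equal weights these are the extreme principal curvatures, up to a common positive factor. Convex objectives give $\sigma_-\ge0$.

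Put $\psi(T)=\sqrt{T(1-T)}$. For an ordering of the objectives, let $0=T_0<T_1<\dots<T_p=1$ be the partial sums of the weights. Define

$$\gamma(\tau)=\max_{\text{orderings}}\ \sum_{k=1}^p\frac{(\psi(T_k)-\psi(T_{k-1}))^2}{T_k-T_{k-1}}\ -\ 1. \tag{10}$$

**Theorem 7.** *In this setting, if $f$ is W-convex, then*

$$\sigma_+\ge0\qquad\text{and}\qquad\sigma_-\ge-\gamma(\tau)\,\sigma_+. \tag{11}$$

*For every $p\ge3$ and every $\tau>0$ in $\Lambda$, the constant $\gamma(\tau)$ is best possible, even among strictly W-convex quartic maps. For equal weights it is $0$ when $p=2$, $\frac13$ when $p=3$, and $\frac12\ln p+O(1)$ in general.*

*Proof.* Let $\xi=\Phi'(0)w$ have at most two distinct coordinates. Put $z(t)=x(tw)$ and $d=z'(0)$, so that $\xi_i=a_i^\top d$. Then

$$S(\xi)=\sum_i\tau_iQ_i(d)+\tfrac12\nabla f_\tau(u)^\top z''(0)\ge0, \tag{12}$$

by Lemma 2 and (9). In particular $\sigma_+\ge0$.

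Fix an ordering and relabel the objectives accordingly. For $1\le k<p$, let $c^k$ be the indicator vector of $\{1,\dots,k\}$ minus $T_ke$. Let $v_k=(\psi(T_k)-\psi(T_{k-1}))/\tau_k$ for $1\le k\le p$. The vectors $c^k$ and $v$ lie in $V$, and

$$\langle c^k,c^l\rangle=T_k(1-T_l)\ \ (k\le l),\qquad |c^k|=\langle v,c^k\rangle=\psi(T_k),\qquad |v|^2\le1+\gamma(\tau). \tag{13}$$

Every $\xi\in V$ equals $\sum_{k<p}\delta_kc^k$, where $\delta_k=\xi_k-\xi_{k+1}$.

Given $\xi$, choose the ordering so that all $\delta_k\ge0$. The form $B=\sigma_+|\cdot|^2-S$ is positive semidefinite, so $\sqrt B$ is a seminorm. By (12) and (13),

$$\sqrt{B(\xi)}\le\sum_k\delta_k\sqrt{B(c^k)}\le\sqrt{\sigma_+}\,\langle v,\xi\rangle\le\sqrt{\sigma_+(1+\gamma(\tau))}\,|\xi| .$$

This proves (11).

For sharpness, let $p\ge3$ and use an ordering that attains (10). On the unit sphere of $V$, the form

$$q(\xi)=|\xi|^2-\langle v,\xi\rangle^2$$

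has minimum $-\gamma(\tau)$ and maximum $1$. We split it as $\sum_jq_j$, where $q_j(\xi)\ge0$ whenever $\xi_j$ is a largest coordinate.

Write $T_k=\sin^2\theta_k$ with $0=\theta_0<\dots<\theta_p=\pi/2$. By (13),

$$q(\xi)=-2\sum_{1\le k<l<p}\sin\theta_k\cos\theta_l\sin(\theta_l-\theta_k)\,\delta_k\delta_l .$$

For $0\le k<j$ put

$$A_{jk}=\sin\theta_k\int_{\theta_{j-1}}^{\theta_j}\cos(\theta-\theta_k)\,d\theta .$$

Then $A_{j0}=0$, and $A_{jk}$ is nondecreasing in $k$. Also $\sum_{j=k+1}^lA_{jk}=\sin\theta_k\sin(\theta_l-\theta_k)$. Thus $q=\sum_{j=1}^pq_j$ with

$$q_j(\xi)=-2\Big(\sum_{k=1}^{j-1}A_{jk}\delta_k\Big)\Big(\sum_{l=j}^{p-1}\delta_l\cos\theta_l\Big).$$

After summation by parts, the two factors in parentheses become

$$\sum_{k=1}^{j-1}(A_{jk}-A_{j,k-1})(\xi_k-\xi_j),\qquad \sum_{l=j}^{p-1}(\cos\theta_l-\cos\theta_{l+1})(\xi_j-\xi_{l+1}).$$

If $\xi_j$ is a largest coordinate, the first is nonpositive and the second is nonnegative. So $q_j(\xi)\ge0$, as required.

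Identify $V$ isometrically with $\mathbb R^{p-1}$, and let $\varepsilon>0$. By Lemma 3, the functions

$$f_j(\xi)=\xi_j+q_j(\xi)/\tau_j+\varepsilon|\xi|^2+\kappa|\xi|^4$$

form a strictly W-convex map for large $\kappa$. Take $g\equiv-1$. The gradients $\nabla f_j(0)$ are the vertices of a simplex in which $0$ has barycentric coordinates $\tau>0$. Hence $0$ lies in the convex hull of the gradients at every nearby point, and these points are efficient by Corollary 1. The identity map is therefore a smooth sheet at $0$. For it, $S=q+\varepsilon|\cdot|^2$, so

$$\frac{\sigma_-}{\sigma_+}=\frac{\varepsilon-\gamma(\tau)}{1+\varepsilon}\longrightarrow-\gamma(\tau)\quad\text{as }\varepsilon\to0.$$

Finally, take equal weights. The values for $p=2,3$ follow by substitution. In general the first and last terms of (10) equal $1-1/p$. Each other term equals $\psi'(\zeta_k)^2/p$ for some $\zeta_k\in((k-1)/p,k/p)$. Since

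$$\psi'(T)^2=\frac1{4T}+\frac1{4(1-T)}-1,$$

the sum is $\frac12\ln p+O(1)$. ∎

## 5. Duality with Unbounded Lagrangians

The quartic examples are convex outside a bounded set. We finish with an example in which, under affine constraints, no Lagrangian has a minimum.

**Theorem 8.** *There is a strictly W-convex $C^\infty$ map $f:\mathbb R\to\mathbb R^3$ with the following properties.*

(a) *For every convex $g$, weak duality holds at all dual feasible points. Every feasible $u$ is efficient, and $(u,\tau,0)$ is efficient for (WVD) for some $\tau>0$.*

(b) *For every affine $g$, every $\tau\in\Lambda$ and every $y\ge0$,*

$$\inf_{x\in\mathbb R}\,[f_\tau(x)+y^\top g(x)]=-\infty .$$

*Remark 3.* With $g\equiv-1$, the Lagrangian is unbounded below on the feasible set itself. No hypothesis that makes dual feasible points minimize the Lagrangian, even over the feasible set alone, can cover this program.

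*Proof.* Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''(t)=\eta(1+t^2)^{-5/8}$. Choose $\eta>0$ so that $\int_0^\infty\Theta''=\frac14$. Then $|\Theta'|<\frac14$. Fix $R_0\ge16$ such that

$$(R/4)^2\,\Theta''(R)>4\sqrt R\quad\text{for all } R\ge R_0. \tag{14}$$

Let $\chi:\mathbb R\to[-1,1]$ be smooth, with $\chi(z)=\operatorname{sign}z$ for $|z|\ge\frac14$. With $N=R_0+1$ and $i=1,2,3$, put

$$\lambda(t)=\tfrac14\ln\ln(N+t^2),\qquad c_i(t)=\cos\Big(\lambda(t)-\frac{2\pi i}3\Big),\qquad s_i=\chi\circ c_i,$$

$$f_i(x)=\Theta(x)+\int_0^xs_i(t)\,dt .$$

At each point, some $c_i$ is at least $\frac12$ and some $c_i$ is at most $-\frac12$.

Let $J_R=[-R,R]$ if $R\le R_0$, and $J_R=\{t:\sqrt R\le|t|\le R\}$ otherwise. For $t\in J_R$ we have $N+t^2\le N+R^2\le(N+t^2)^2$, so $|\lambda(t)-\lambda(R)|<\frac14$. Hence, for $\varepsilon=\pm1$,

$$\varepsilon c_i(R)\ge\tfrac12\quad\Longrightarrow\quad s_i=\varepsilon\ \text{ on } J_R. \tag{15}$$

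To prove strict W-convexity, let $x\ne u$ and let $I$ be the interval between them. Put $\varepsilon=\operatorname{sign}(x-u)$ and $R=\max(|x|,|u|)$. Choose $i$ with $\varepsilon c_i(R)\ge\frac12$. Taylor's formula and $|s_j|\le1$ give

$$f_i(x)-f_i(u)-\max_jf_j'(u)(x-u)\ \ge\ \int_I|x-t|\,\Theta''(t)\,dt-\int_I(1-\varepsilon s_i(t))\,dt. \tag{16}$$

If $I\subset J_R$, the first integral is positive and the second vanishes by (15).

Otherwise $R>R_0$ and $I$ meets $(-\sqrt R,\sqrt R)$. The second integral is then at most $4\sqrt R$. Since $\sqrt R\le R/4$, the interval $I$ contains $[R/4,R]$ or its mirror image. The middle third of that subinterval has length $R/4$ and lies at distance at least $R/4$ from $x$. So the first integral is at least $(R/4)^2\Theta''(R)$. By (14), the right side of (16) is positive in this case too.

At every $u$, one derivative $f_i'(u)$ is positive and another is negative. Hence $f_\tau'(u)=0$ for some $\tau>0$ in $\Lambda$. Part (a) follows from Theorem 1 and Corollary 1.

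For (b), choose $i$ with $\tau_i\le\frac13$. There are arbitrarily large $R$ with $c_i(R)=1$, and the other two cosines then equal $-\frac12$. By (15), $\sum_j\tau_js_j=2\tau_i-1\le-\frac13$ on $J_R$. Therefore

$$f_\tau(R)\le\frac R4-\frac R3+O(\sqrt R)=-\frac R{12}+O(\sqrt R).$$

There are also arbitrarily large $R$ with $c_i(R)=-1$. For these, $\sum_j\tau_js_j\ge\frac13$ on $J_R$, and the same bound holds for $f_\tau(-R)$. Thus $f_\tau$ is unbounded below on both half-lines. The affine function $y^\top g$ is bounded above on at least one of them, and (b) follows. ∎
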